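# Solving Inverse Problems Beyond the Accuracy of the Projection Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for inverse problems with generative priors usually rely on an oracle that projects approximately onto the range of the generator. Shah, Hyder, Asif and Hegde proved that, if the oracle has additive error $\varepsilon$, projected gradient descent converges linearly to squared error $O(\varepsilon)$. We show that the same oracle supports much more accurate recovery. For a ReLU generator with latent dimension $k$, depth $d$ and width $O(n)$, an averaged iteration with $m\gtrsim kd\log n$ Gaussian measurements and $T$ oracle calls attains squared error $O(\varepsilon\,kd\log n/m+\varepsilon/T)$, plus a term that decays exponentially in $T$. We prove that both terms are optimal among all algorithms that use subexponentially many oracle calls. We also allow multiplicative oracle error, determine the exact asymptotic constant in two regimes, and extend the upper bound to noisy and nonlinear problems.

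## 1 Introduction

### 1.1 Motivation

In an inverse problem, a signal $x^*\in\mathbb R^n$ must be estimated from $m<n$ observations. A generative prior makes this possible by placing $x^*$ in the range $\mathcal S$ of a neural network $G:\mathbb R^k\to\mathbb R^n$. For ReLU networks of depth $d$, Bora et al. [2] showed that $O(kd\log n)$ Gaussian measurements $y=Ax^*$ determine the signal.

Shah, Hyder, Asif and Hegde [1] supplied an algorithmic counterpart. They assume a routine $P_G$ with values in $\mathcal S$ such that
$$\|w-P_G(w)\|^2\le \operatorname{dist}(w,\mathcal S)^2+\varepsilon\qquad\text{for all }w\in\mathbb R^n .$$
Their main theorem [1, Theorem 2] states that projected gradient descent (PGD) converges linearly until its error is $O(\varepsilon)$. Compressed sensing [1, Theorem 1] is the leading special case.

Projection is the expensive step, so $\varepsilon$ cannot be made small at will. Moreover, PGD cannot improve on this bound, however many measurements it receives (see Remark 1). We ask whether another algorithm can, and by exactly how much.

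### 1.2 Contributions

We allow the oracle a relative error $\tau\in[0,1)$ in addition to $\varepsilon$. The oracle of [1] has $\tau=0$. The answer depends on an effective dimension
$$D=W^2+\tau n,$$
where $W$ bounds a Gaussian width of the prior. For ReLU generators one can take $W^2=O(kd\log n)$.

**Contribution I.** We give an algorithm that, for $m\gtrsim D$ and simultaneously for all $x^*\in\mathcal S$, achieves
$$\|\hat x-x^*\|^2\lesssim e^{-cT}\|x_0-x^*\|^2+\varepsilon\Big(\frac Dm+\frac1T\Big).$$
With the oracle and the Gaussian measurements of [1], the limiting error therefore drops from $\varepsilon$ to $\varepsilon\,kd\log n/m$. Additional measurements reduce the effect of oracle errors even when those errors are adversarial.

**Contribution II.** We prove that $\varepsilon(D/m+1/T)$ is optimal for ReLU generators. The lower bound covers every randomized algorithm that accesses the prior through the oracle, even with exponentially many calls.

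**Contribution III.** In two asymptotic regimes we show that the optimal squared error is
$$(1+o(1))\;\varepsilon\,\Big(1-\frac mn\Big)\frac{D}{m-D}.$$
The pole at $m=D$ is a true threshold. In particular, if projections are accurate only to a factor $\kappa>1$ in distance and $kd\log n=o(n)$, the threshold for recovery is $m/n=1-\kappa^{-2}$.

**Contribution IV.** We extend the upper bound to general loss functions, under restricted convexity and smoothness conditions on averages of points of $\mathcal S$. The result needs neither the bounded range nor the small gradient at the optimum assumed in [1]. We verify the conditions for noisy single-index models with sub-Gaussian measurements.

### 1.3 Techniques

The algorithm takes a gradient step that is $s$ times longer than usual, projects, and gives the answer a weight of order $1/s$ in a running average. The long step forces each answer to correct the errors of earlier ones. Updates of this form are known in the Frank–Wolfe literature [11, 12].

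The difficulty is that the average leaves $\mathcal S$, and $A$ is generally not injective on the convex hull of $\mathcal S$. We therefore regard each iterate as the mean of a distribution on $\mathcal S$ and track its variance. Gordon's theorem shows that a mean which fits the measurements is close to $x^*$ unless the variance is large. The oracle inequality, in turn, keeps the variance of order $\varepsilon$.

For the lower bounds, we hide a randomly oriented signal next to a cone whose points are acceptable answers to every query the algorithm is likely to make.

## 2 Background and Related Work

### 2.1 Generative priors

The sample complexity of compressed sensing with generative priors was studied in [2], with lower bounds in [16, 17]. Our hard networks borrow from [16, 17] the idea of decoding discrete data from a few latent coordinates. PGD for these priors was analyzed in [3, 1]. Later work treats learned projectors [4] and single-index models [5]. The pseudo-inverse form of the gradient step that we use was studied by Tirer and Giryes [13].

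### 2.2 Approximate projections

Additive projection errors appear in [6, 7, 8], and a recent stability analysis for deep priors is given in [10]. To our knowledge, all previous recovery guarantees pass a fixed additive error on to the estimate without attenuation.

The closest work is that of Golbabaee and Davies [8]. They note that this error floor is tight for PGD, and remove it by making the oracle progressively more accurate. We keep the oracle fixed.

For an oracle with multiplicative factor $\kappa$, Theorem 2 of [8] requires $\kappa^2-1<\alpha/\|A\|^2$, where $\alpha\le\|A\|^2$ is the lower embedding constant. It therefore never covers $\kappa\ge\sqrt2$. Hegde, Indyk and Schmidt [9] showed that iterative hard thresholding can fail with a constant-factor oracle, and repaired it with a second, "head" oracle. Contribution III locates the threshold for every $\kappa$ and every algorithm when no second oracle is available.

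### 2.3 Averaging methods

Our update is closest to the Frank–Wolfe method with a nearest-extreme-point oracle of Garber and Wolf [11]; see also Allen-Zhu et al. [12]. Our term $\varepsilon/T$ arises in the same way as the $1/T$ rate in [11]. The fast rates in those papers use quadratic growth or strong convexity on the whole convex feasible set, which is unavailable here.

Adding the variance of a mixture to its loss is the principle of Q-aggregation [14]. Restricted convexity with a tolerance term follows [15].

## 3 Main Algorithms and Analysis

Throughout, $\|\cdot\|$ is the Euclidean norm, $n\ge8$, and $c,C$ are positive absolute constants. The upper bounds hold for any set $\mathcal S\subseteq\mathbb R^n$ with at least two points.

**Definition 1 (Approximate projection).** A map $P_G:\mathbb R^n\to\mathcal S$ is a *$(\tau,\varepsilon)$-oracle* if
$$(1-\tau)\|w-P_G(w)\|^2\le\operatorname{dist}(w,\mathcal S)^2+\varepsilon\qquad\text{for all }w.$$

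A *mixture* is a finitely supported distribution on $\mathcal S$, with weights $p_j$ on points $u_j$. Its mean is $x=\sum_jp_ju_j$ and its variance is $V=\sum_jp_j\|u_j-x\|^2$. For every vector $v$,
$$\sum_jp_j\|u_j-v\|^2=\|x-v\|^2+V. \tag{1}$$
If we multiply the weights by $1-\theta$ and put weight $\theta$ on $v\in\mathcal S$, the new mean and variance are
$$x'=x+\theta(v-x),\qquad V'=(1-\theta)V+\theta(1-\theta)\|v-x\|^2. \tag{2}$$

**Definition 2 (Width).** For a nonempty set of targets $X\subseteq\mathcal S$, let
$$U=\Big\{\pm\frac{u-x^*}{\|u-x^*\|}:u\in\mathcal S,\ x^*\in X,\ u\ne x^*\Big\},\qquad \omega(X)=\mathbb E\sup_{f\in U}\langle g,f\rangle,$$
where $g\sim N(0,I_n)$. A number $W$ is *admissible for $X$* if $W\ge\omega(X)+\sqrt{2\log n}$.

The choice $X=\mathcal S$ gives uniform guarantees, and $X=\{x^*\}$ gives guarantees for one signal. By Gaussian concentration,
$$\omega(X)\le\sqrt r+\sqrt{2\log N}\quad\text{if $U$ lies in $N$ subspaces of dimension at most $r$.} \tag{3}$$

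Suppose $G$ is a ReLU network with $d$ hidden layers of width at most $6n$, with arbitrary weights and biases. Each layer cuts each affine piece into at most $(6n+1)^k$ pieces, as in [2]. Hence $U$ lies in $(6n+1)^{2kd}$ subspaces of dimension at most $2k+1$. By (3), $W=C\sqrt{kd\log n}$ is admissible for $X=\mathcal S$.

### 3.1 Contribution I: Recovery below the accuracy of the oracle

Let $y=Ax^*$, where $A\in\mathbb R^{m\times n}$ has i.i.d. $N(0,1)$ entries and $m\le n$. The scaling of $A$ is immaterial. Write $A^\dagger$ for the pseudo-inverse, $\Pi=A^\dagger A$ for the projection onto the row space, and $\delta=m/n$.

#### 3.1.1 Algorithm

> **Algorithm 1 (Averaged PGD).**
>
> **Inputs:** $y$, $A$, $T$, parameters $\sigma_t,\theta_t$, and any $x_0\in\mathcal S$, such as $P_G(0)$.
>
> For $t=0,\dots,T-1$:
> 1. $w_t\leftarrow x_t+\sigma_t^{-1}A^\dagger(y-Ax_t)$
> 2. $v_t\leftarrow P_G(w_t)$
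> 3. $x_{t+1}\leftarrow(1-\theta_t)x_t+\theta_tv_t$
>
> **Output:** $\hat x=x_T+A^\dagger(y-Ax_T)$.

Each $x_t$ is the mean of a mixture. Its variance $V_t$ starts at $V_0=0$ and evolves by (2).

#### 3.1.2 Analysis

**Theorem 1.** *Let $W$ be admissible for $X$, let $D=W^2+\tau n$, and suppose $144D\le m\le n$. Run Algorithm 1 with*
$$s_t=\min\Big\{\frac mD,\ 20+\frac{(t-T/2)_+}{800}\Big\},\qquad\sigma_t=\frac{\delta}{s_t},\qquad\theta_t=\frac1{200s_t}.$$
*With probability at least $1-3/n$, for all $x^*\in X$, all $x_0\in\mathcal S$, all $T\ge1$ and all $(\tau,\varepsilon)$-oracles,*
$$\|\hat x-x^*\|^2\le45\,e^{-T/16000}\|x_0-x^*\|^2+40\,\varepsilon\max\Big\{\frac Dm,\frac{1600}T\Big\}.$$

The oracle may depend on $A$ and $x^*$. We have not optimized the constants.

The proof uses two lemmas. The first extends the restricted eigenvalue condition from points of $\mathcal S$ to mixtures.

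**Lemma 1.** *Let $W$ be admissible for $X$, let $9W^2<m\le n$, and put $\bar m=(\sqrt m-3W)^2$. With probability at least $1-3/n$, the following hold for all $x^*\in X$, all $u\in\mathcal S$, and all mixtures with mean $x$ and variance $V$:*
$$\sqrt{\bar m}\,\|x-x^*\|\le\sqrt n\,\|\Pi(x-x^*)\|+W\sqrt V, \tag{4}$$
$$\|\Pi(u-x^*)\|\le3\sqrt\delta\,\|u-x^*\|. \tag{5}$$

*Proof.* Let $\lambda=W-\omega(X)$, so that $2\le\sqrt{2\log n}\le\lambda\le W$. We use three standard consequences of Gordon's inequalities [18, 19]. For a fixed set $Z$ of unit vectors with Gaussian width $w(Z)=\mathbb E\sup_{f\in Z}\langle g,f\rangle$, each of the following fails with probability at most $e^{-\lambda^2/2}\le1/n$:
$$\inf_{f\in Z}\|Af\|>\sqrt m-1-w(Z)-\lambda,\qquad\sup_{f\in Z}\|Af\|\le\sqrt m+w(Z)+\lambda,$$
$$s_m(A)\ge\sqrt n-\sqrt m-\lambda .$$
Here $s_m(A)$ is the $m$-th singular value.

Let $|b|_U=\inf\{\sum_jc_j:b=\sum_jc_jf_j,\ f_j\in U,\ c_j\ge0\}$. Put $a=\sqrt m-\lambda-2>0$, and define
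$$Z=\big\{f:\ \|f\|=1,\ \ W|b'|_U+\sqrt n\,\|f-b'\|\le a\text{ for some }b'\big\}.$$
Write $H(g)=\sup_{f\in U}\langle g,f\rangle$. Every $f\in Z$ satisfies
$$\langle g,f\rangle\le H(g)|b'|_U+\|g\|\,\|f-b'\|\le a\max\{H(g)/W,\ \|g\|/\sqrt n\}.$$
Gaussian concentration gives $\mathbb E(H-W)_+\le\int_\lambda^\infty e^{-s^2/2}ds\le1/n$. Since $\mathbb E\|g\|\le\sqrt n$ and $\operatorname{Var}\|g\|\le1$, we also have $\mathbb E(\|g\|-\sqrt n)_+\le1/2$. Hence $Z$ is empty or
$$w(Z)\le a\Big(1+\frac1n+\frac1{2\sqrt n}\Big)\le a+1 .$$
By the first of the three facts, $Z\cap\ker A=\emptyset$ with probability at least $1-1/n$.

Assume this event, and write $b=x-x^*$ and $b^\perp=b-\Pi b$. If $b^\perp\neq0$, then $f=b^\perp/\|b^\perp\|$ lies in $\ker A$ and hence outside $Z$. The vector $b'=(\|b^\perp\|/\|b\|^2)\,b$ satisfies $\|f-b'\|=\|\Pi b\|/\|b\|$ and $|b'|_U\le|b|_U/\|b\|$. Therefore
$$a\|b\|\le W|b|_U+\sqrt n\,\|\Pi b\|.$$
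This also holds when $b^\perp=0$, because $a\le\sqrt n$. By (1) and Jensen's inequality,
$$|b|_U\le\sum_jp_j\|u_j-x^*\|\le\|b\|+\sqrt V. \tag{6}$$
Since $a-W\ge\sqrt m-3W$, we obtain (4).

Inequality (5) is trivial if $m\ge n/9$. Otherwise the other two facts give, for every $f\in U$,
$$\|\Pi f\|\le\frac{\|Af\|}{s_m(A)}\le\frac{\sqrt m+W}{\sqrt n-\sqrt m-W}\le\frac{(4/3)\sqrt m}{(5/9)\sqrt n}\le3\sqrt\delta.\qquad\square$$

The second lemma describes one iteration. We keep its constants precise for use in Section 3.3.

**Lemma 2.** *Assume (4) and (5). Let $0<\sigma\le\delta$, $\sigma\ge\tau$ and $0<\xi<1/2$. Define*
$$\rho=\frac1{\bar m}\min\Big\{\sigma n+W^2,\ \ \sigma(n-\bar m)+\frac{nW^2}{n-\bar m}\Big\},\qquad\Gamma=(1-2\xi)(1-\sigma)-\rho,\qquad\theta=\frac{\xi\sigma}{25\delta},$$
*and suppose $\Gamma>0$. For a mixture with mean $x$ and variance $V$, put $b=x-x^*$ and*
$$\Psi=(1-\xi)V+\|\Pi b\|^2/\sigma .$$
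*Then*
$$\|b-\Pi b\|^2\le\frac{\rho}{1-\xi}\,\Psi. \tag{7}$$
*After one iteration of Algorithm 1 with parameters $(\sigma,\theta)$, the new value $\Psi'$ satisfies*
$$\Psi'\le\Psi-\frac{\theta}{1-\sigma}\,(\Gamma\Psi-\varepsilon). \tag{8}$$

*Proof.* Let $b^\perp=b-\Pi b$ and $J=V+\|\Pi b\|^2/\sigma$, so that $(1-\xi)J\le\Psi\le J$.

Put $p=\sqrt{n/\bar m}>1$ and $q=W/\sqrt{\bar m}$. Then (4) reads $\|b\|\le p\|\Pi b\|+q\sqrt V$. Cauchy–Schwarz gives $\|b^\perp\|^2\le\|b\|^2\le(p^2\sigma+q^2)J$. It also gives
$$\|b^\perp\|^2=\|b\|^2-\|\Pi b\|^2\le\Big(\sqrt{p^2-1}\,\|\Pi b\|+\frac{pq}{\sqrt{p^2-1}}\sqrt V\Big)^2\le\Big((p^2-1)\sigma+\frac{p^2q^2}{p^2-1}\Big)J .$$
Together these say $\|b^\perp\|^2\le\rho J$, which proves (7). Since $\Gamma>0$, we also get $\|b\|^2\le(\rho+\sigma)J\le J$.

The query is $w=x-\Pi b/\sigma$. Let $v$ be the answer and $h=v-x$. Because $\sigma\ge\tau$ and $x^*\in\mathcal S$, Definition 1 gives
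$$(1-\sigma)\,\|h+\Pi b/\sigma\|^2\le\|x^*-w\|^2+\varepsilon=\|b^\perp\|^2+\frac{(1-\sigma)^2}{\sigma^2}\|\Pi b\|^2+\varepsilon .$$
Dividing by $1-\sigma$ and expanding the left side, we get
$$\|h\|^2+\frac2\sigma\langle h,\Pi b\rangle\le\frac{\rho J+\varepsilon}{1-\sigma}-\frac{\|\Pi b\|^2}{\sigma}. \tag{9}$$

Next, (5) applied to $v$ gives
$$\|\Pi h\|\le3\sqrt\delta\,(\|h\|+\|b\|)+\sqrt{\sigma J}\le\sqrt\delta\,(3\|h\|+4\sqrt J).$$
Thus $\|\Pi h\|^2\le25\delta(\|h\|^2+J)$, and so $\theta\|\Pi h\|^2/\sigma\le\xi(\|h\|^2+J)$. Combining this with (2) and (9),
$$\begin{aligned}
\frac{\Psi'-\Psi}{\theta}&=-(1-\xi)V+(1-\xi)(1-\theta)\|h\|^2+\frac2\sigma\langle h,\Pi b\rangle+\frac\theta\sigma\|\Pi h\|^2\\
&\le-(1-\xi)V+\|h\|^2+\frac2\sigma\langle h,\Pi b\rangle+\xi J\\
&\le-\Psi+\xi J+\frac{\rho J+\varepsilon}{1-\sigma}\ \le\ -\frac{\Gamma J-\varepsilon}{1-\sigma}.
\end{aligned}$$
Since $J\ge\Psi$, this proves (8). $\square$

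*Proof of Theorem 1.* Work on the event of Lemma 1, and apply Lemma 2 with $\xi=1/8$ and $\sigma=\sigma_t$. Then $\theta=\theta_t$.

We have $20\le s_t\le m/D$, so $\tau\le D/n\le\sigma_t\le\min\{\delta,1/s_t\}$. Also $\bar m\ge m/2$. Hence
$$\rho\le2\Big(\frac1{s_t}+\frac{W^2}m\Big)\le\frac4{s_t},\qquad\Gamma\ge\frac34-\frac5{s_t}\ge\frac12 .$$

Let $\Phi_t$ be the potential of Lemma 2 at time $t$, divided by $s_t$:
$$\Phi_t=\frac{7V_t}{8s_t}+\frac{\|\Pi(x_t-x^*)\|^2}{\delta}.$$
Since $s_{t+1}\ge s_t$, inequality (8) yields
$$\Phi_{t+1}\le\Big(1-\frac1{400s_t}\Big)\Phi_t+\frac{\varepsilon}{100s_t^2}.$$
Since $s_{t+1}-s_t\le1/800$, we have $8\varepsilon/s_{t+1}\ge8\varepsilon/s_t-\varepsilon/(100s_t^2)$. Subtracting,
$$\Phi_{t+1}-\frac{8\varepsilon}{s_{t+1}}\le\Big(1-\frac1{400s_t}\Big)\Big(\Phi_t-\frac{8\varepsilon}{s_t}\Big).$$

At least $T/2$ iterations have $s_t=20$, and $\Phi_0\le9\|x_0-x^*\|^2$ by (5). Therefore
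$$\Phi_T\le9e^{-T/16000}\|x_0-x^*\|^2+8\varepsilon/s_T .$$
Finally, $\hat x-x^*=(I-\Pi)(x_T-x^*)$, so (7) gives $\|\hat x-x^*\|^2\le\frac{32}7\Phi_T\le5\Phi_T$. The theorem follows from $s_T\ge\min\{m/D,T/1600\}$. $\square$

**Remark 1.** An algorithm that outputs an answer of the oracle cannot achieve this. Let $\mathcal S$ be the segment $[-u,u]$ with $\|u\|^2=\varepsilon$, and let $x^*=0$. By (1), returning the nearer endpoint is a $(0,\varepsilon)$-oracle. PGD then has squared error exactly $\varepsilon$, for every $m$ and every choice of step sizes.

### 3.2 Contribution II: Matching lower bounds

An *oracle algorithm* receives $A$, $y$ and the numerical parameters of the problem. It makes at most $T$ adaptive calls to $P_G$ and outputs any vector $\hat x$. It may be randomized and has unlimited computing power, but it has no other access to $\mathcal S$.

**Theorem 2.** *Let $n\ge C$, $3\le k\le\sqrt n$, $d\ge3$ and $\varepsilon>0$. Suppose $kd\log n+\tau n\le m\le n/2$ and $1\le T\le e^{m/20}$. For every oracle algorithm there are a ReLU generator $G:\mathbb R^k\to\mathbb R^n$ with $d$ hidden layers of width at most $6n$, a signal $x^*$ in its range, and a $(\tau,\varepsilon)$-oracle such that*
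$$\|\hat x-x^*\|^2\ge c\,\varepsilon\Big(\frac{kd\log n+\tau n}{m}+\frac1T\Big)$$
*with probability at least $0.9$ over $A$ and the randomness of the algorithm.*

We first show how to hide a signal. The lemma uses the hidden-direction method that is standard in oracle complexity.

**Lemma 3.** *Let $m<n$, and let $\mathcal S_0$ be a closed set with $\operatorname{dist}(w,\mathcal S_0)^2\le(1-\mu)\|w\|^2$ for all $w$, where $0\le\mu<1$. Put*
$$D_-=n(\tau+\mu-\tau\mu),\qquad m_+=m+5\sqrt m+\frac{2n\log(50(T+1))}{n-m}.$$
*Suppose $D_->0$, and let $r>0$ satisfy $r^2(m_+-D_-)\le\varepsilon D_-$. For every oracle algorithm there are a vector $x^*$ of norm $r$ and a $(\tau,\varepsilon)$-oracle for $\mathcal S=\mathcal S_0\cup[0,x^*]$ such that, with probability at least $0.9$,*
$$\|\hat x-x^*\|^2\ge(1-m_+/n)\,r^2 .$$

*Proof.* Draw $x^*$ uniformly from the sphere of radius $r$. Let $P_0$ be a nearest-point map for $\mathcal S_0$. The oracle returns $P_0(w)$ whenever Definition 1 permits this answer for $\mathcal S$. Otherwise it returns a nearest point of $\mathcal S$.

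First run the algorithm with $P_0$ in place of the oracle. Call its queries $w_1,\dots,w_T$ and its output $w_{T+1}$. These depend only on $A$, $\Pi x^*$ and the random seed. Conditionally on those data, $(I-\Pi)x^*$ is uniform on a sphere of radius at most $r$ in $\ker A$.

A cap $\{f:f_1>s\}$ of the unit sphere in $\mathbb R^N$ has measure at most $e^{-Ns^2/2}$ [20]. So, with probability at least $0.98$,
$$\langle w_i,(I-\Pi)x^*\rangle\le r\,\|(I-\Pi)w_i\|\sqrt{\frac{2\log(50(T+1))}{n-m}}\qquad\text{for all }i\le T+1.$$
The beta variable $\|\Pi x^*\|^2/r^2$ has mean $m/n$ and variance at most $2m/n^2$. By Chebyshev's inequality, it is at most $(m+5\sqrt m)/n$ with probability at least $0.92$. When both events hold, Cauchy–Schwarz gives
$$\langle w_i,x^*\rangle\le r\,\|w_i\|\sqrt{m_+/n}\qquad\text{for all }i\le T+1. \tag{10}$$

For a query $w=w_i$ and any $s\in[0,1]$, it follows that
$$\begin{aligned}
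\|w-sx^*\|^2+\varepsilon-(1-\tau)\|w-P_0(w)\|^2&\ge\frac{D_-}n\|w\|^2-2sr\sqrt{\frac{m_+}n}\,\|w\|+s^2r^2+\varepsilon\\
&\ge\varepsilon-s^2r^2\Big(\frac{m_+}{D_-}-1\Big)\ \ge\ 0 .
\end{aligned}$$
Thus $P_0(w_i)$ is a permitted answer to every query, and the true run coincides with the run that uses $P_0$. Applying (10) to $\hat x=w_{T+1}$ gives the error bound. Averaging over $x^*$ yields a fixed signal for which the probability is at least $0.9$. $\square$

*Proof of Theorem 2.* We give one construction for each term. The larger of the two bounds then proves the theorem.

*The first term.* Kashin's theorem [21] provides an absolute constant $c_0>0$ and, for each $q$, a $2q\times q$ matrix $Q$ with orthonormal columns such that $\|Qa\|_1\ge c_0\sqrt q\,\|a\|$ for all $a\in\mathbb R^q$.

Let $\ell=\lfloor\log_2(n/k)\rfloor$, $B=(k-2)(d-2)\ell$ and $q=\lfloor B/2\rfloor$. The hypotheses give $B\le n$ and $q\ge ckd\log n$. Split the $n$ coordinates into $\lceil n/q\rceil\le2n/q$ blocks of length $q$, the last possibly shorter. Let $\mathcal C$ consist of the vectors that vanish outside one block and equal $Q^\top\varsigma/\sqrt{2q}$ on that block, truncated if necessary, for some $\varsigma\in\{\pm1\}^{2q}$. These vectors have norm at most $1$.

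Given $w$, let $w'\in\mathbb R^q$ be its block of largest norm, padded with zeros. The choice $\varsigma=\operatorname{sign}(Qw')$ gives $v\in\mathcal C$ with
$$\langle w,v\rangle=\frac{\|Qw'\|_1}{\sqrt{2q}}\ge\sqrt\mu\,\|w\|,\qquad\mu=\frac{c_0^2q}{4n}.$$
Hence $\|w-\langle w,v\rangle v\|^2\le(1-\mu)\|w\|^2$. Every closed cone containing $\mathcal C$ therefore satisfies the hypothesis of Lemma 3.

We now build a network $K$ on nonnegative inputs whose range is such a cone.

1. *Decoding bits.* Let $M=2^\ell$ and $I_j=[\frac{2j-1}{2M},\frac{2j}{2M}]$ for $1\le j\le M$. Choose continuous maps $\phi:[0,1]\to[0,1]^\ell$ and $\psi:[0,1]\to[0,1]$ that are linear between consecutive multiples of $1/(2M)$. Require that $\phi$ equals the $j$-th binary string on $I_j$, and that $\psi$ maps each $I_j$ onto $[0,1]$. Both maps are affine functions of the $2M$ neurons $(z-i/(2M))_+$, $0\le i<2M$. The vector $(\phi(z),\phi(\psi(z)),\dots,\phi(\psi^{d-3}(z)))$ takes every value in $\{0,1\}^{(d-2)\ell}$. Apply this to each of $z_1,\dots,z_{k-2}$, copying earlier bits forward. After $d-2$ layers, an affine read-out can produce any string of $B$ bits. Hence it can produce $a=Q^\top\varsigma/\sqrt{2q}$ for any $\varsigma$.

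2. *Choosing the block.* In the last of these layers, also compute $(z_{k-1}-j)_+$ and $(j-z_{k-1})_+$ for each block $j$. With one more layer, output
$$(a_i-|z_{k-1}-j|)_+-(-a_i-|z_{k-1}-j|)_+$$
in position $i$ of block $j$. Since $|a_i|\le1$, the input $z_{k-1}=j$ places $a$ in block $j$ and zero elsewhere.

3. *Scaling.* Copy $z_k$ through the layers and multiply every bias by it.

The resulting map $K$ is positively homogeneous. It has $d-1$ hidden layers of width at most $2Mk+B+2n+2\le5n+2$. The set $\mathcal S_0=K(\mathbb R_+^k)$ contains $\mathcal C$. It is a finite union of polyhedral cones, so it is closed.

Define
$$G(z)=K(z_+)+\big(1-\|z+\mathbf 1\|_1\big)_+\,x^* .$$
The second summand is nonzero only when $z_+=0$. Thus the range of $G$ is exactly $\mathcal S_0\cup[0,x^*]$, and $G$ has $d$ hidden layers of width at most $6n$.

In Lemma 3 we now have $D_-\ge n\max\{\tau,\mu\}\ge c(kd\log n+\tau n)$. For large $n$ we also have $m_+\le1.2m+5\sqrt m+19\le1.5m\le3n/4$. Taking $r^2=\varepsilon D_-/m_+$ gives squared error at least $\varepsilon D_-/(6m)$.

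*The second term.* If $T>n/(16\log n)$, then $1/T\le16\log n/m$, and the first term suffices. Otherwise let $N=2T$. Draw $u_1,\dots,u_N$ independently from $N(0,\frac{\varepsilon}{4n}I_n)$, and put $x^*=\frac1N\sum_ju_j$.

Let $\mathcal S$ be the polygonal path through $u_1,\dots,u_N,x^*$. It is the range of a ReLU network with one input and $N+1$ hidden neurons, which we pad to latent dimension $k$ and depth $d$. The oracle returns the nearest $u_j$.

Every $x\in\mathcal S$ is the mean of a mixture of the $u_j$, with variance at most $\max_j\|u_j\|^2$. By (1),
$$\min_j\|w-u_j\|^2\le\|w-x\|^2+\max_j\|u_j\|^2 .$$
So the oracle is a $(0,\varepsilon)$-oracle, and hence a $(\tau,\varepsilon)$-oracle, except with probability at most $Ne^{-n/2}$.

Fix $A$ and the random seed. For a fixed sequence $\mathbf j\in\{1,\dots,N\}^T$, let $\hat x_{\mathbf j}$ be the output obtained by feeding the algorithm the answers $u_{j_1},\dots,u_{j_T}$. This output is determined by those vectors and by $\Pi u_1,\dots,\Pi u_N$.

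At least $T$ indices do not occur in $\mathbf j$. Conditionally on the same data, $(I-\Pi)x^*$ is therefore an isotropic Gaussian vector in $\ker A$, with some mean and with variance at least $\varepsilon/(16nT)$ per coordinate. A ball has the largest Gaussian measure when it is centered at the mean. Since $n-m\ge n/2$,
$$\Pr\Big[\|\hat x_{\mathbf j}-x^*\|^2\le\frac{\varepsilon}{128T}\Big]\le\Pr\Big[\chi^2_{n-m}\le\frac{n-m}4\Big]\le e^{-n/8}.$$

The true output is one of the $N^T\le e^{n/16}$ vectors $\hat x_{\mathbf j}$. With probability at least $1-Ne^{-n/2}-e^{-n/16}\ge0.9$, the oracle is valid and the squared error exceeds $\varepsilon/(128T)$. Averaging fixes a suitable choice of $u_1,\dots,u_N$. $\square$

In both constructions $\|P_G(0)-x^*\|^2=O(\varepsilon)$. On such instances the exponential term in Theorem 1 is $O(\varepsilon/T)$. Thus Theorems 1 and 2 agree up to absolute constants wherever both apply.

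### 3.3 Contribution III: The exact constant and the recovery threshold

We now let $n\to\infty$, with the other parameters depending on $n$. An *instance* consists of a closed set $\mathcal S$, a point $x^*\in\mathcal S$ such that $W$ is admissible for $\{x^*\}$, and a $(\tau,\varepsilon)$-oracle.

**Theorem 3.** *Suppose $\log n=o(W^2)$, $W^2=o(m)$ and $\limsup m/n<1$. Suppose also that $m=o(n)$ or $W^2=o(\tau n)$. Put*
$$D=W^2+\tau n,\qquad E=\varepsilon\Big(1-\frac mn\Big)\frac D{m-D}.$$

*(a) If $\limsup D/m<1$, then on every instance, with probability at least $1-3/n$, Algorithm 1 with suitable constant parameters satisfies*
$$\|\hat x-x^*\|^2\le(1+o(1))E+O(\log n)\,\exp\Big(-\Omega\Big(\frac{TD}{m\log^2n}\Big)\Big)\|x_0-x^*\|^2 .$$
*Conversely, every oracle algorithm with $e^{o(m)}$ calls has squared error at least $(1-o(1))E$ on some instance, with probability at least $0.9$.*

*(b) If $\liminf D/m>1$, then for every $r>0$, every oracle algorithm with $e^{o(m)}$ calls has squared error at least $(1-m/n-o(1))r^2$ on some instance with $\|x^*\|=r$, with probability at least $0.9$. This holds even when $\varepsilon=0$.*

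The error in (b) is asymptotically that of $A^\dagger y$, which ignores the prior.

*Proof.* For the upper bound, apply Lemma 2 with $\xi=1/\log n$ and $\sigma=\tau+\xi W^2/n$. Note that $\xi D/n\le\sigma\le D/n<\delta$ for large $n$.

Since $W^2=o(m)$, we have $\bar m=(1-o(1))m$ and $n-\bar m=(1+o(1))(n-m)$. The second expression in the definition of $\rho$ gives
$$\rho\le\frac{1+o(1)}m\Big((1-\delta)\sigma n+\frac{W^2}{1-\delta}\Big)=(1+o(1))(1-\delta)\frac Dm .$$
The last equality holds in each of the two regimes. Also $\sigma=\delta D/m+o(1)$. Hence $\Gamma\ge1-D/m-o(1)$, which is bounded away from zero.

By (5), the initial potential is at most $(9\delta/\sigma)\|x_0-x^*\|^2$. Iterating (8) and then using (7), we obtain
$$\|\hat x-x^*\|^2\le\frac\rho{1-\xi}\Big(\frac\varepsilon\Gamma+\frac{9\delta}\sigma(1-\theta\Gamma)^T\|x_0-x^*\|^2\Big).$$
The first term is at most $(1+o(1))E$. In the second, $\rho\delta/\sigma=O(1/\xi)$ and $\theta\ge\xi^2D/(25m)$. This proves the upper bound.

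For the lower bounds we use a random covering of the sphere. The first coordinate of a uniform unit vector has density $c_n(1-s^2)^{(n-3)/2}$, with $c_n\ge1/2$. Multiplying this density by $s\le1$ and integrating over $[a,1]$ shows that the cap $\{f:f_1\ge a\}$ has measure at least
$$p=\frac{(1-a^2)^{n/2}}{2n}.$$

Draw $N=\lceil2n\log(3n)/p\rceil$ uniform unit vectors. Take a union bound over a $1/n$-net of the sphere of size at most $(3n)^n$. With positive probability, every unit vector has inner product at least $a-1/n$ with one of the $N$ vectors. Fix such a choice, and let $\mathcal S_0$ be the union of the rays through these vectors. For $a>1/n$, the hypothesis of Lemma 3 holds with $\mu=(a-1/n)^2$.

For $\mathcal S=\mathcal S_0\cup[0,x^*]$, all directions from $x^*$ lie in $N$ subspaces of dimension at most two. If $a=o(1)$, then (3) gives
$$\omega(\{x^*\})\le\sqrt2+\sqrt{(1+o(1))na^2+O(\log n)} .$$
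Because $\log n=o(W^2)$ and $W^2=o(n)$, we can choose $a=(1-o(1))W/\sqrt n$ so that $W$ is admissible for every choice of $x^*$. Then $\mu n=(1-o(1))W^2$ and $\mu=o(1)$. It follows that $D_-=(1-o(1))D$. Also $m_+=(1+o(1))m$.

In case (a) there is nothing to prove if $\varepsilon=0$. Otherwise apply Lemma 3 with $r^2=\varepsilon D_-/(m_+-D_-)$. In case (b) we have $m_+\le D_-$ for large $n$, so Lemma 3 applies with every $r>0$. $\square$

**Corollary 1.** *Fix $\kappa>1$. Consider ReLU generators of width at most $6n$ with $kd\log n=o(n)$, and oracles satisfying $\|w-P_G(w)\|\le\kappa\operatorname{dist}(w,\mathcal S)$. Let $m/n\to\delta_0\in(0,1)$.*

- *If $\delta_0>1-\kappa^{-2}$, then with probability tending to one, Algorithm 1 converges linearly to $x^*$ for all $x^*\in\mathcal S$.*
- *If $\delta_0<1-\kappa^{-2}$, then every oracle algorithm with $e^{o(n)}$ calls has relative squared error at least $1-\delta_0-o(1)$, with probability at least $0.9$, for some such generator, signal and oracle.*

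*Proof.* These are the $(\tau,0)$-oracles with $\tau=1-\kappa^{-2}$. For the first claim, choose $W$ admissible for $X=\mathcal S$ with $\log n=o(W^2)$ and $W^2=o(n)$. The upper bound of Theorem 3 uses only the event of Lemma 1, so it holds uniformly over $X$.

For the second claim, apply Lemma 3 with $\mathcal S_0=\{0\}$ and $\mu=0$. The segment $[0,x^*]$ is the range of a ReLU network with two hidden neurons. $\square$

### 3.4 Contribution IV: Noisy and nonlinear inverse problems

We return to the $(0,\varepsilon)$-oracle of [1] and consider a differentiable loss $F$. Write
$$B_F(x',x)=F(x')-F(x)-\langle\nabla F(x),x'-x\rangle .$$

**Definition 3 (Restricted strong convexity and smoothness with tolerance).** $F$ satisfies RSC/RSS with constants $\alpha,\beta>0$ and tolerance $\zeta\ge0$ if, for every mixture with mean $x$ and variance $V$, every $v\in\mathcal S$ and every $\theta\in[0,1]$,
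$$B_F(v,x)\ge\tfrac12\big(\alpha\|v-x\|^2-\zeta V\big),\qquad B_F(x+\theta(v-x),x)\le\tfrac{\theta^2}2\big(\beta\|v-x\|^2+\zeta V\big).$$

The case $V=0$, $\theta=1$ is the condition used in [1], so Definition 3 is stronger. Corollary 2 verifies it for random measurements at the same order of sample complexity.

> **Algorithm 2 (Averaged $\varepsilon$-PGD).**
>
> **Inputs:** $x_0\in\mathcal S$, $T$, $\theta\in(0,1]$, and $L=\beta\theta+4\zeta$.
>
> For $t=0,\dots,T-1$:
> 1. $v_t\leftarrow P_G\big(x_t-\nabla F(x_t)/L\big)$
> 2. $x_{t+1}\leftarrow(1-\theta)x_t+\theta v_t$

**Theorem 4.** *Suppose $F$ satisfies Definition 3 and $L\le\alpha$. Let $x^\circ$ be any point of $\mathcal S$, and put*
$$R_T=(1-\theta/2)^T\big(F(x_0)-F(x^\circ)\big)_++(\beta\theta+4\zeta)\,\varepsilon .$$
*Then $\min_{t\le T}F(x_t)\le F(x^\circ)+R_T$. Moreover, if $\nu\ge0$ and $F(x_t)\ge F(x^\circ)-\nu$ for all $t<T$, then*
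$$F(x_T)-F(x^\circ)+2\zeta V_T\le R_T+\nu. \tag{11}$$

*Proof.* Let $f_t=F(x_t)-F(x^\circ)$ and $h=v_t-x_t$. Compare the oracle's answer with $x^\circ$, and then use restricted convexity with $L\le\alpha$:
$$\begin{aligned}
\langle\nabla F(x_t),h\rangle+\frac L2\|h\|^2&\le\langle\nabla F(x_t),x^\circ-x_t\rangle+\frac L2\|x^\circ-x_t\|^2+\frac{L\varepsilon}2\\
&\le-f_t+\frac{\zeta V_t}2+\frac{L\varepsilon}2 .
\end{aligned}$$
Restricted smoothness and (2) now give
$$\begin{aligned}
f_{t+1}+2\zeta V_{t+1}&\le f_t+\theta\Big(\langle\nabla F(x_t),h\rangle+\frac L2\|h\|^2\Big)+2\zeta\Big(1-\theta+\frac{\theta^2}4\Big)V_t\\
&\le(1-\theta)f_t+2\zeta\Big(1-\frac\theta2\Big)V_t+\frac{\theta L\varepsilon}2 .
\end{aligned}$$
If $f_t\ge-\nu$, the right side is at most $(1-\frac\theta2)(f_t+2\zeta V_t)+\frac\theta2(L\varepsilon+\nu)$. Iterating proves (11).

The first claim is immediate if some $f_t<0$. Otherwise it follows from (11) with $\nu=0$. $\square$

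We apply this to the single-index model $y=\varphi(Ax^*)+e$. The link $\varphi$ acts entrywise and satisfies $1\le\varphi'\le\Lambda$. The rows $a_i$ of $A$ are independent, isotropic and sub-Gaussian. As in [1], we use the loss
$$F(x)=\frac1m\sum_{i=1}^m\big(\Theta(a_i^\top x)-y_i\,a_i^\top x\big),\qquad\Theta'=\varphi .$$

**Corollary 2.** *Let $W$ be admissible for $\mathcal S$, and put $\eta=C_1W/\sqrt m$, where $C_1$ depends only on the sub-Gaussian norm of the rows. Suppose $2\eta^2\le\theta\le1/(32\Lambda)$. Run Algorithm 2 with $\beta=4\Lambda$ and $\zeta=2\Lambda\eta^2$. With probability at least $1-1/n$, for all $x^*\in\mathcal S$ and all $e$,*
$$\|x_T-x^*\|^2\le48\Lambda(1-\theta/2)^T\|x_0-x^*\|^2+128\Lambda\theta\varepsilon+\frac{48\|e\|^2}m .$$
*For a ReLU generator of width at most $6n$ and $\theta=2\eta^2$, the oracle contributes $O(\Lambda\varepsilon\,kd\log n/m)$.*

*Proof.* The matrix deviation inequality [22] states that, for a bounded set $Z$, with probability at least $1-e^{-s^2}$,
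$$\sup_{h\in Z}\big|\|Ah\|-\sqrt m\|h\|\big|\le C_1\Big(w(Z)+s\sup_{h\in Z}\|h\|\Big).$$
Apply it to the convex hull of $U$, with $X=\mathcal S$ and $s=\sqrt{2\log n}$. By homogeneity, $\big|\|Ah\|/\sqrt m-\|h\|\big|\le\eta|h|_U$ for all $h$.

Let $h=v-x$, where $v\in\mathcal S$ and $x$ is the mean of a mixture with variance $V$. By (6), $|h|_U\le\|h\|+\sqrt V$. Since $\eta\le1/4$,
$$\tfrac14\|h\|^2-\eta^2V\le\|Ah\|^2/m\le4\|h\|^2+2\eta^2V. \tag{12}$$
Now $B_F(x',x)$ lies between $\|A(x'-x)\|^2/(2m)$ and $\Lambda$ times that value. So Definition 3 holds with $\alpha=1/4$ and the stated $\beta$ and $\zeta$. Also $L\le8\Lambda\theta\le\alpha$.

Put $\nu=\|e\|^2/m$. Since $\nabla F(x^*)=-A^\top e/m$, every $x$ satisfies
$$F(x)-F(x^*)\ge\frac{\|A(x-x^*)\|^2}{4m}-\nu .$$
Thus (11) applies with $x^\circ=x^*$. Combining the last display with (12) and (11),
$$\|x_T-x^*\|^2\le16\big(F(x_T)-F(x^*)+2\zeta V_T+\nu\big)\le16(R_T+2\nu).$$
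Finally, (12) with $V=0$ gives $F(x_0)-F(x^*)\le3\Lambda\|x_0-x^*\|^2+\nu$. Substituting this into $R_T$ completes the proof. $\square$

## 4 Discussion

The error floor $O(\varepsilon)$ of PGD comes from using a single oracle answer as the estimate. Averaging lowers it by the factor $D/m$, and Theorem 2 shows that no oracle algorithm can improve on this order. The averaged estimate generally lies outside the range of $G$. Remark 1 shows that projecting it back can undo the gain.

Three limitations should be noted. First, as in [1], the oracle must satisfy its guarantee at every query, and our long steps produce queries farther from $\mathcal S$ than those of PGD. We have not tested how heuristic projections behave there. Second, the lower bounds concern oracle access and do not restrict algorithms that inspect the weights of $G$. Third, we have not determined the exact constant outside the regimes of Theorem 3, in particular when $W^2$ is proportional to $m$.

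## References

[1] V. Shah, R. Hyder, M. S. Asif, C. Hegde. Provably convergent algorithms for solving inverse problems using generative models. arXiv:2105.06371, 2021.

[2] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.

[3] V. Shah, C. Hegde. Solving linear inverse problems using GAN priors: an algorithm with provable guarantees. ICASSP, 2018.

[4] A. Raj, Y. Li, Y. Bresler. GAN-based projector for faster recovery with convergence guarantees in linear inverse problems. ICCV, 2019.

[5] Z. Liu, J. Han. Projected gradient descent algorithms for solving nonlinear inverse problems with generative priors. arXiv:2209.10093, 2022.

[6] T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. IEEE Trans. Inform. Theory, 2011.

[7] P. Shah, V. Chandrasekaran. Iterative projections for signal identification on manifolds: global recovery guarantees. Allerton, 2011.

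[8] M. Golbabaee, M. Davies. Inexact gradient projection and fast data driven compressed sensing. arXiv:1706.00092, 2017.

[9] C. Hegde, P. Indyk, L. Schmidt. Approximation algorithms for model-based compressive sensing. IEEE Trans. Inform. Theory, 2015.

[10] A. Joundi, Y. Traonmilin, J.-F. Aujol. From sparse recovery to plug-and-play priors, understanding trade-offs for stable recovery with generalized projected gradient descent. arXiv:2512.07397, 2025.

[11] D. Garber, N. Wolf. Frank–Wolfe with a nearest extreme point oracle. COLT, 2021.

[12] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. NeurIPS, 2017.

[13] T. Tirer, R. Giryes. On the convergence rate of projected gradient descent for a back-projection based objective. arXiv:2005.00959, 2020.

[14] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. Ann. Statist., 2012.

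[15] A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. Ann. Statist., 2012.

[16] A. Kamath, S. Karmalkar, E. Price. On the power of compressed sensing with generative models. ICML, 2020.

[17] Z. Liu, J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. IEEE J. Sel. Areas Inform. Theory, 2020.

[18] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, 1988.

[19] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

[20] K. Ball. An elementary introduction to modern convex geometry. Flavors of Geometry, 1997.

[21] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat., 1977.

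[22] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, 2017.
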